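\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}
\def\eps{\varepsilon}
\def\E{{\sf E}}
\def\Var{{\sf Var}}
\def\one{{\bf 1}}

\begin{document}

\title{The Limits of Chi-Squared Amplification:\\ Hidden Submatrices with Arbitrary Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the general {\it hidden submatrix} model: an $n\times n$ random matrix has entries drawn from $Q$, except in an unknown $k\times k$ block, $k=n^\beta$, where they are drawn from $P$. Reductions from planted clique locate the computational threshold when the likelihood ratio $dP/dQ$ has light tails. Heavy tails behave differently. For $P=N(0,\sigma^2)$ and $Q=N(0,1)$ with $\sigma^2>2$, Kannan and Vempala reach $k\approx n^{1/\sigma^2}$, well below $\sqrt n$, and they asked what happens for general distributions.

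We show that the threshold is governed by the single quantity
\[
\sup_A\ \frac{k^2\,|P(A)-Q(A)|}{(1+n^2Q(A))^{\min\{\beta,1/2\}}}.
\]
Detection takes polynomial time if it is at least $n^\eps$, and is hard under the log-density conjecture if it is at most $n^{-\eps}$. The distributions may depend on $n$, and no moment condition is needed. There are two provisos: hardness is proved after thinning the planted entries by $n^{-\eta}$, for any fixed $\eta>0$, and for $\beta<1/2$ the algorithm assumes $dP/dQ\le n/k$. For fixed distributions with $P(dP/dQ>t)=t^{-r+o(1)}$ the second proviso disappears, and the threshold exponent is $\min\{1/2,r/(1+r)\}$. In the thinned model, optimality of the Kannan--Vempala exponent is {\it equivalent} to the log-density conjecture. For the unthinned Gaussian problem with $\sigma^2\ge2$, we find the block in polynomial time at size $n^{1/\sigma^2}e^{-C\sqrt{\ln n}}$, for every constant $C$, and prove an unconditional low-degree lower bound that matches this up to a factor $\ln\ln n$ in the exponent.
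\end{abstract}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

A basic task in high-dimensional inference is to notice a small atypical block in a large random matrix. The best-known instance is planted clique, where all known polynomial-time algorithms need a block of size $\Omega(\sqrt n)$ \cite{AKS98}. Reductions from planted clique give the computational threshold for Gaussian mean shifts \cite{MW15} and for planted subgraphs whose density is comparable to that of the background \cite{HWX15,BBH18}. Brennan, Bresler and Huleihel \cite{BBH19} unified these results. If the log-likelihood ratio of an entry has sufficiently light tails, the threshold depends only on the Kullback--Leibler divergence.

Two examples show that heavy tails lead to different thresholds. Kannan and Vempala \cite{KV16} considered {\it hidden hubs}: rows that each contain $k$ entries from $N(0,\sigma^2)$, in a matrix whose other entries are from $N(0,1)$. For $\sigma^2>2$ the chi-squared divergence is infinite, and row sums of a truncated likelihood ratio find the hubs down to $k\approx n^{1/\sigma^2}$. Their statistical query lower bound stops at $\sigma^2=2+o(1)$. The second example is a planted subgraph that is polynomially denser than its background, where small subgraphs reveal the planting down to the {\it log-density threshold} \cite{BCCFV10}. Dhawan, Mao and Wein \cite{DMW23} determined the low-degree threshold in this Bernoulli case. To our knowledge, no general theory covers these examples. Recent work on variance shifts \cite{OJBH26} concerns information-theoretic limits with $\sigma^2<2$.

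\paragraph{Model.} We observe a symmetric matrix with entries $X_{ij}$, $1\le i<j\le n$. Under the null hypothesis they are i.i.d.\ from $Q$. Under the planted hypothesis there is a uniformly random set $S$ of $k$ indices; given $S$, the entries are independent, with law $P$ if $i,j\in S$ and law $Q$ otherwise. Both distributions may depend on $n$. Let $L=dP/dQ$, with $L=\infty$ on the singular part of $P$. As in \cite{BBH19}, we assume that $Q$ can be sampled and $L$ evaluated in polynomial time, and we allow exact real arithmetic. We ignore the rounding in $k=n^\beta$. ``Whp'' means with probability $1-o(1)$.

The problem is {\it easy} if a polynomial-time test is correct whp under both hypotheses. The test may be given a threshold for $L$ and its two tail probabilities. The problem is {\it hard} if no randomized polynomial-time test has advantage bounded away from zero for all large $n$, and no such algorithm outputs $S$ whp.

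{\it Thinning} at rate $\tau$ replaces $P$ by $P_\tau=(1-\tau)Q+\tau P$. A thinned instance has $k$ hubs with about $\tau k$ special entries each, together with the promise that all special entries lie in one block. Kannan and Vempala asked whether their method extends to general distributions, whether chi-squared divergence is the right criterion, and how their problem relates to planted clique by reductions. These are all parts of one question.

\medskip
{\it Q. For which $P$, $Q$ and $k$ can a hidden submatrix be detected in polynomial time?}
\medskip

Our hardness assumption is the standard conjecture behind the $n^{1/4}$ barrier for densest $k$-subgraph \cite{BCCFV10,CDK12}, in the form where the planted subgraph is random. It is supported by low-degree \cite{DMW23} and sum-of-squares \cite{JPRX23} lower bounds.

\begin{conjecture}[Log-density]\label{conj}
Fix $\alpha\in(0,1)$, $\kappa\in(0,1/2)$ and $b\in(\kappa,1)$. No randomized polynomial-time algorithm distinguishes whp between $G(N,N^{-\alpha})$ and the same graph with the edges inside a random set of $\lfloor N^\kappa\rfloor$ vertices resampled at density $N^{-\alpha b}$.
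\end{conjecture}

\paragraph{Main results.} For $k=n^\beta$ and $d\in\{1,2\}$, define
\[
\Gamma_d=\sup_A\ \frac{k^d\,|P(A)-Q(A)|}{(1+n^dQ(A))^{\min\{\beta,1/2\}}}.
\]
This compares the excess of planted entries in an event $A$ with a power of the number of background entries in $A$, within one row ($d=1$) or in the whole matrix ($d=2$).

\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1)$ and $\eps>0$. For all sequences of distributions $P,Q$:
\begin{enumerate}
\item The problem is easy if $\beta\ge1/2$ and $\Gamma_2\ge n^\eps$, or if $\beta<1/2$ and $\Gamma_1\ge n^\eps$.
\item Under Conjecture \ref{conj}, the problem is hard if $\Gamma_2\le n^{-\eps}$ and $L\ge1-n^{-\eps}$.
\item If $\beta<1/2$ and $L\le n/k$, then $\Gamma_1\le\Gamma_2\le\max\{2\Gamma_1,1\}$.
\end{enumerate}
\end{theorem}

Thinning multiplies each $\Gamma_d$ by $\tau$ and makes the likelihood ratio at least $1-\tau$. The three parts therefore give a dichotomy.

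\begin{corollary}
Assume Conjecture \ref{conj}, and suppose that $\beta\ge1/2$ or $L\le n/k$. Let $\tau=n^{-\eta}$ for any fixed $\eta>0$. The problem for $(P_\tau,Q)$ is easy if $\tau\Gamma_2\ge n^\eps$ and hard if $\tau\Gamma_2\le n^{-\eps}$.
\end{corollary}

Part 2 is the main contribution. It derives tight lower bounds for general entries, on both sides of $\sqrt n$, from one conjecture about Bernoulli entries below $\sqrt n$. For fixed distributions the bound on $L$ is not needed, and the answer is explicit.

\begin{theorem}\label{thm:fixed}
Let $P\ne Q$ be fixed, and suppose that $r=\lim_{t\to\infty}-\ln P(L>t)/\ln t$ exists in $[0,\infty]$. Let $\beta^*=r/(1+r)$ if $r<1$, and $\beta^*=1/2$ otherwise. Let $k=n^\beta$ and $\tau=n^{-\eta}$.
\begin{enumerate}
\item If $\beta>\beta^*$ and $0\le\eta<\beta-\beta^*$, then for $(P_\tau,Q)$ the set $S$ can be found whp in time $O(n^2)$.
\item If $\beta<\beta^*$ and $\eta>0$, then under Conjecture \ref{conj} the problem for $(P_\tau,Q)$ is hard.
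\item For $P=N(0,\sigma^2)$ and $Q=N(0,1)$ with $\sigma>1$, we have $\beta^*=\min\{1/2,1/\sigma^2\}$. Hardness for all $\sigma^2>2$, $\beta<1/\sigma^2$ and $\eta>0$ is equivalent to Conjecture \ref{conj}.
\end{enumerate}
\end{theorem}

Thus the threshold drops polynomially below $\sqrt n$ exactly when a R\'enyi divergence of some order {\it less than} 2 is infinite. The exponent $\beta^*$ is the familiar detection boundary for a single row, viewed as a sparse mixture \cite{CJJ11,CW14}. What is new is that the block structure does not help efficient algorithms to improve it.

Some thinning appears unavoidable in a reduction from Conjecture \ref{conj}. An unthinned fixed pair can be detected in time $n^{O(\log n)}$, and no such algorithm is known for the log-density problem. For the unthinned model we prove an unconditional bound instead. A statistic has {\it coordinate degree} $D$ if it is a sum of square-integrable functions of at most $D$ entries each \cite{Kun24}. We say that {\it degree $D$ fails} if every such statistic $f$ satisfies $|\E_1f-\E_0f|\le o(1)\sqrt{\max\{\Var_0f,\Var_1f\}}$, where the subscripts denote the null and planted laws. We show that degree $c\ln^2n$ fails for every $\beta<\beta^*$, whatever the pattern of the special entries (Corollary \ref{cor:pattern}). For Gaussians we can also describe the second-order term, where the block structure does help.

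\begin{theorem}\label{thm:gauss}
Let $P=N(0,\sigma^2)$ and $Q=N(0,1)$, with $\sigma^2\ge2$ fixed. There are constants $C,c>0$ such that the following holds for $C\ln n\le k\le\sqrt n$ and $g=\max\{n^{1/\sigma^2}/k,\ \ln n\}$.
\begin{enumerate}
\item The set $S$ can be found whp in time $n^2e^{O(\ln^2g)}$.
\item If $g>\ln n$, then degree $c\,(\ln g/\ln\ln n)^2$ fails.
\end{enumerate}
\end{theorem}

At $\sigma^2=2$, the algorithm of \cite{KV16} needs $k=\Omega(\sqrt n(\ln n)^{1/4})$, and the authors asked about $O(\sqrt n)$. For the submatrix case, part 1 reaches $\sqrt n\,e^{-C'\sqrt{\ln n}}$ in polynomial time, for every constant $C'$.

\paragraph{Techniques.} Thresholding a Gaussian instance at background density $p$ gives planted density about $p^{1/\sigma^2}$. At $k=n^{1/\sigma^2}$ this is the log-density threshold for every $p$ at once. A reduction must therefore produce many graphs, of different densities, with the {\it same} hidden set. We obtain them from a single input graph by recording which pairs of vertices extend to copies of certain near-cliques. The near-cliques are balanced so that partly planted copies and overlapping copies almost never occur. The counts are then close to independent Poisson variables. Next we slice the target likelihood ratio by magnitude and let each graph generate one slice. Slicing is done on blocks of entries, which also covers $k>\sqrt n$.

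Restricting to the common neighborhood of guessed vertices is an idea from \cite{AKS98,BCCFV10}. Generating a block from each source symbol follows \cite{HWX15} and the multivariate rejection kernels of \cite{BBH19}. The low-degree proof adapts the conditioning argument of \cite{DMW23}.

Three questions remain open. (1) For $\beta<1/2$ and $n$-dependent distributions, what happens when $\Gamma_2$ is large only because of events too rare to occur in a typical row? (2) Can the lower bound on $L$ in Theorem \ref{thm:main} be removed by also assuming the planted clique conjecture? (3) Does $\Gamma_1$ govern the recovery of $S$ for all distributions when $\beta>1/2$?

\paragraph{Summary of algorithms.} Every algorithm begins by thresholding $L$, which turns the matrix into a graph. It then counts edges, computes degrees, or looks for a fixed small subgraph. The Gaussian algorithm instead passes to the neighborhood of one vertex, which is small enough for exhaustive search.

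\section{$\Gamma_d\ge n^\eps$}

In this section we prove parts 1 and 3 of Theorem \ref{thm:main}. The ratio defining $\Gamma_d$ is a quasiconvex function of $(Q(A),P(A))$. By the Neyman--Pearson lemma, it suffices to consider events obtained by thresholding $L$. After decreasing $\eps$ slightly, fix such an event $A$ whose ratio is at least $n^\eps$. Let $G_A$ be the graph of the entries that lie in $A$.

Suppose $\beta\ge1/2$. The expected numbers of edges of $G_A$ under the two hypotheses differ by
\[
\Delta=\binom k2|P(A)-Q(A)|\ge \tfrac13n^\eps\sqrt{1+n^2Q(A)}.
\]
Both variances are at most $n^2Q(A)+\Delta=o(\Delta^2)$, so counting edges succeeds.

Suppose $\beta<1/2$. Then
\begin{equation}\label{small}
\Gamma_d=\sup_A\frac{|P(A)-Q(A)|}{(n^{-d}+Q(A))^\beta}.
\end{equation}
Write $Q(A)+1/n=n^{-\alpha}$. From $1\ge|P(A)-Q(A)|\ge n^{\eps-\alpha\beta}$ we get $2\eps\le\alpha\le1$. Since $n^{\eps-\alpha\beta}>Q(A)$, we also get $P(A)\ge n^{\eps-\alpha\beta}$. We apply the subgraph test of \cite{BCCFV10,DMW23}. Choose a rational $x\in[\alpha-\eps,\alpha-\eps/2]$ from a finite set depending only on $\eps$. Since $1/x>1$, there is a graph $F$ with edge-to-vertex ratio $1/x$ and no subgraph of larger ratio \cite{RV86}. Its appearance threshold in $G(k,\cdot)$ is $k^{-x}$ \cite{ER60}. Under the null, the expected number of copies of $F$ in $G_A$ is at most $n^{(x-\alpha)e(F)}=o(1)$. Under the planted law, $P(A)\ge n^{\eps/2}k^{-x}$, so $S$ contains a copy whp. This proves part 1.

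For part 3, use (\ref{small}). If $Q(A)\ge1/n$, the two denominators are within a factor 2. If $Q(A)<1/n$, then $|P(A)-Q(A)|\le n^{1-\beta}Q(A)\le Q(A)^\beta$.

\section{$\sigma^2\ge2$}

In this section we prove part 1 of Theorem \ref{thm:gauss}. Fix $x_0$ with $Q(|x|>x_0)<1/2<P(|x|>x_0)$, and call an entry {\it large} if $|x|>x_0$. An index {\it follows} a set $R$ if more than half of its entries into $R$ are large. By Hoeffding's inequality, such a vote over $m$ entries tells $P$ from $Q$ with error at most $e^{-c_0m}$, for a constant $c_0>0$.

Let $s=C_0\ln n$ for a large constant $C_0$, and assume $k-1\ge2s$. Define $t$ by $(k-1)P(|x|>t)=s$, and let $U_v=\{w:|X_{vw}|>t\}$.

\subsection{Neighborhoods are small}

\begin{lemma}\label{lem:nbhd}
Let $v=\min S$. Whp, $s/2\le|U_v\cap S|\le2s$ and $|U_v|\le g^{C_1}$, where $C_1=3\sigma^2+1$.
\end{lemma}
\begin{proof}
The first claim is a Chernoff bound. We have $t=O(\sqrt{\ln n})$, and the Gaussian tails satisfy $P(|x|>t)=\Omega(e^{-t^2/2\sigma^2}/(1+t))$ and $Q(|x|>t)\le2e^{-t^2/2}$. Hence
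\[
nQ(|x|>t)=O\Big(n\big(s\sqrt{\ln n}/k\big)^{\sigma^2}\Big)=O\big((g\ln^{3/2}n)^{\sigma^2}\big)=O(g^{3\sigma^2}).
\]
Markov's inequality gives the second claim.
\end{proof}

\subsection{A small seed determines the block}

Let $m=\lceil(C_1+1)c_0^{-1}\ln g\rceil$. For large $C_0$ we have $m\le s/2$. For every $v$ with $|U_v|\le g^{C_1}$ and every $m$-subset $R$ of $U_v$, the algorithm does the following.
\begin{enumerate}
\item Let $R'$ consist of $R$ and the other indices of $U_v$ that follow $R$. Skip this choice if $|R'|>2s$.
\item Let $S'$ consist of $v$, $R'$ and all other indices that follow $R'$.
\item Output $S'$ if $|S'|=k$ and every $w\in S'$ follows $S'\setminus\{w\}$.
\end{enumerate}
The running time is $n\cdot g^{C_1m+O(1)}(ns+k^2)=n^2e^{O(\ln^2g)}$.

Take $v=\min S$, and condition on $S$ and on a row $v$ satisfying Lemma \ref{lem:nbhd}. Let $R$ be the first $m$ elements of $U_v\cap S$. The votes in steps 1 and 2 do not use row $v$. So $R'=U_v\cap S$ except with probability $g^{C_1}e^{-c_0m}\le1/g$. Votes over the fixed set $U_v\cap S$ classify all remaining indices correctly, except with probability $ne^{-c_0s/2}=o(1)$. Thus $S'=S$ whp, and $S$ passes step 3 whp.

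It remains to exclude other outputs. Let $S''$ be a $k$-set with $|S''\setminus S|=j\ge1$. Sum, over $w\in S''\setminus S$, the number of large entries from $w$ into $S''$. This is a sum of independent indicators of background entries, with weights 1 or 2 and total weight $j(k-1)$. It exceeds $j(k-1)/2$ with probability $e^{-\Omega(jk)}$. There are at most $n^{2j}$ such sets and $k\ge C\ln n$, so whp none passes step 3.

\section{Reductions and lower bounds}\label{sec:red}

In this section we prove part 2 of Theorem \ref{thm:main}. Distances between distributions are in total variation. Define the constants
\[
b=\min\{\beta,\tfrac12\},\quad a=\frac1{1-b},\quad \delta=\min\Big\{\frac\eps{20},\frac{(1-\beta)b}{10}\Big\},\quad
u=\Big\lfloor a\Big(\frac{1-\beta}\delta-2\Big)\Big\rfloor,\quad J=\Big\lceil\frac3{b\delta}\Big\rceil.
\]
Then $1<a\le2$, $a-1=ab$ and $u\ge2/b$. Fix an integer $T$ with $\Lambda:=T-J-1>4u/b$.

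The input is an instance $G$ of Conjecture \ref{conj} with this $b$, with $\alpha=1/T$, and with $\kappa=b-1/(2T^2)$. Put $B=N^{1/T}$. The background density of $G$ is $1/B$, and its planted set $S_0$, if there is one, has density $B^{-b}$. The output matrices have size $n=\lfloor B^{1/\delta}\rfloor$ and are built from square blocks of side $\ell=\lfloor n/B^u\rfloor$.

The choice of $u$ gives $(n/k)^aB^{-5}\le B^u\le2(n/k)^aB^{-2a}$. Also $(n/k)^a\le n$ and $(k/n^b)^a=k(k/n)^{ab}\le kn^{-10\delta}$. For large $n$ it follows that
\begin{equation}\label{ell}
1\le\ell\le B^5(k/n^b)^a\le k,\qquad \ell B^{ub-1}\ge\tfrac n2B^{-u/a-1}\ge k.
\end{equation}

The first step of the reduction turns $G$ into arrays over the alphabet $\{0,\dots,J\}$, in which the symbol $j$ acts as an edge of density about $B^{-j}$.

\begin{prop}\label{prop:layers}
There are explicit distributions $\pi,\pi'$ on $\{0,\dots,J\}$ with
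\begin{equation}\label{pi}
\pi'=\Big(1-\sum_{j=1}^J\nu_j\Big)\pi+\sum_{j=1}^J\nu_j\one_{\{j\}},\qquad \pi_j\le B^{-j},\qquad \nu_j\ge B^{-jb-2}\qquad(1\le j\le J),
\end{equation}
and a polynomial-time procedure that turns $G$ into at most $N^T$ trials. Each trial is either void, or consists of a set $U$ of at most $B^u$ vertices and $R=2\lceil\ln^2N\rceil$ arrays in $\{0,\dots,J\}^{U\times U}$. They have the following properties.
\begin{enumerate}
\item Suppose $G$ is null. In each nonvoid trial, given $U$, the arrays are independent, and each is within $o(1)$ of having i.i.d.\ entries from $\pi$.
\item Suppose $G$ is planted. After a change of $o(1)$ in the law of $(G,S_0)$, there is a trial, determined by $S_0$, that whp is nonvoid and has $|U\cap S_0|\ge B^{ub-1}$. Given $U$ and $U\cap S_0$, its arrays are independent. Each is within $o(1)$ of having independent entries, from $\pi'$ on $(U\cap S_0)^2$ and from $\pi$ elsewhere.
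\end{enumerate}
The error terms are uniform over the trials and the conditioning.
\end{prop}

\subsection{Copies of a near-clique are almost independent}

Set aside $2+2TJR$ disjoint parts of the vertex set, each of size $m=\lfloor N/\ln^3N\rfloor$. They contain $o(N)$ vertices in all. Drawing $M$ balls from a two-color urn of size $N$ with and without replacement gives laws within $O(M/N)$ \cite{DF80}. In the planted case we may therefore assume that these vertices belong to $S_0$ independently, with probability $\rho=\lfloor N^\kappa\rfloor/N\le B^{-T(1-b)}$.

There is one trial for each set of $T-u$ vertices in the first part. Its set $U$ is their common neighborhood in the second part, and the trial is void if $|U|>B^u$. In the planted case, consider the first $T-u$ planted vertices of the first part, which exist whp. Then $|U\cap S_0|$ is binomial with mean $m\rho B^{-b(T-u)}=B^{ub-1/(2T)-o(1)}$, and $|U\setminus S_0|$ has mean at most $B^u/\ln^3N$. This gives the size bounds in Proposition \ref{prop:layers}. From now on, condition on the memberships in the first two parts and on the edges between these parts.

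For $1\le j\le J$, define a graph $F_j$ with two {\it roots} and $2T$ {\it inner} vertices. All pairs of inner vertices are adjacent, except for $T-j$ disjoint pairs. The first root is adjacent to the first $T$ inner vertices, and the second root to the other $T$. So $F_j$ has $2T^2+j$ edges. For a vertex set $I$ spanning $e(I)$ edges, let
\[
\phi(I)=T\cdot(\mbox{number of inner vertices in }I)-e(I).
\]
The function $\phi$ is submodular, it vanishes on sets of roots, and $\phi(V(F_j))=-j$.

\begin{lemma}\label{lem:bal}
If $I\subsetneq V(F_j)$ contains an inner vertex, then $\phi(I)\ge\Lambda$. In particular, $\phi\ge-j$ on all subsets.
\end{lemma}
\begin{proof}
If $I$ has $i$ inner vertices, then $e(I)\le\binom i2+i$, so $\phi(I)\ge i(2T-1-i)/2$. This is at least $T-1$ for $1\le i\le2T-2$. For $i=2T-1$ it is 0, but $I$ then contains at least $T-j-1$ of the missing pairs. For $i=2T$ a root is absent, so $\phi(I)\ge T-j$.
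\end{proof}

Give each array and each $j$ its own parts $W_1,\dots,W_{2T}$. A {\it placement} of $F_j$ sends the roots to $(x,y)\in U^2$ and the $i$th inner vertex into $W_i$. We allow $x=y$. Distinct edges still go to distinct pairs, since the roots have disjoint neighborhoods. A placement is a {\it copy} if all its edges are present in $G$. Let $Y^j_{xy}$ be the number of copies with roots $(x,y)$, and set
\[
\lambda_j=m^{2T}B^{-2T^2-j}\le B^{-j},\qquad \mu_j=(m\rho)^{2T}B^{-b(2T^2+j)}=B^{-jb-1-o(1)}.
\]

\begin{lemma}\label{lem:poisson}
The array $(Y^j_{xy})$ is within $o(1)$ of an array of independent Poisson variables with means $\lambda_j+\mu_j\one[x,y\in S_0]$. In the null case we take $S_0=\emptyset$.
\end{lemma}
\begin{proof}
Let $F$ be either $F_j$ or two copies of $F_j$ glued along a vertex set, and fix the positions of the roots. Let $F$ have $v$ inner vertices, and let $K\subseteq V(F)$ contain $v_K$ of them. The expected number of copies of $F$ whose planted vertices are exactly $K$ is at most
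\begin{equation}\label{first}
m^v\rho^{v_K}B^{-e(F)+(1-b)e(K)}\le B^{\phi(V(F))-(1-b)\phi(K)}.
\end{equation}

{\it Means.} Take $F=F_j$. Copies with no planted inner vertex contribute $\lambda_j-O(\rho)$. Fully planted copies contribute $\mu_j\one[x,y\in S_0]$. By (\ref{first}) and Lemma \ref{lem:bal}, all other copies contribute $O(B^{-\Lambda/2})$. So $\E Y^j_{xy}$ has the claimed value up to $O(B^{-\Lambda/2})$. Summed over $U^2$, this error is $O(B^{2u-\Lambda/2})=o(1)$.

{\it Overlaps.} Call two placements {\it neighbors} if they share an inner vertex. The indicator that a placement is a copy is independent of the family of indicators of all its non-neighbors. We apply the Chen--Stein bound for processes \cite[Theorem 2]{AGG89}. It says that the indicators are jointly within $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ is the sum, over ordered pairs of equal or neighboring placements, of the product of their probabilities, and $b_2$ is the expected number of ordered pairs of distinct neighboring copies.

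Placements with the same roots are equally likely to be copies, and $\E Y^j_{xy}\le1$. Hence $b_1\le2TB^{4u}/m=o(1)$.

For $b_2$, suppose two placements agree exactly on $I$, a proper subset containing an inner vertex. Their union is a placement of the graph $F$ obtained by gluing along $I$, and $\phi(V(F))=-2j-\phi(I)\le-\Lambda$. Let $K\subseteq V(F)$ meet the two copies in $K_1$ and $K_2$. Submodularity and Lemma \ref{lem:bal} give
\[
\phi(K)=\phi(K_1)-\phi(K_1\cap I)+\phi(K_2)\ge\phi(K_1\cup I)-\phi(I)+\phi(K_2)\ge\phi(V(F)).
\]
So (\ref{first}) is at most $B^{b\phi(V(F))}\le B^{-b\Lambda}$. There are $O(1)$ choices of $I$ and $K$, and at most $B^{4u}$ choices of roots. Thus $b_2=O(B^{4u-b\Lambda})=o(1)$.

Summing over placements with the same roots gives independent Poisson variables with means $\E Y^j_{xy}$. The distance between two Poisson laws is at most the difference of their means, which finishes the proof.
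\end{proof}

To complete Proposition \ref{prop:layers}, let the entry $(x,y)$ of an array be the largest $j$ with $Y^j_{xy}>0$, or 0 if there is none. Different arrays and different $j$ use disjoint parts, so they are independent. Let $\pi$ and $\pi'$ be the laws of this entry for exact Poisson counts with means $\lambda_j$ and $\lambda_j+\mu_j$. Then $\pi_j\le\lambda_j$ for $j\ge1$. With $\mu=\sum_j\mu_j$ we have $\pi'_0=e^{-\mu}\pi_0$, so the identity in (\ref{pi}) holds with
\[
\nu_j=\pi'_j-e^{-\mu}\pi_j\ge e^{-\sum_{i>j}(\lambda_i+\mu_i)}e^{-\lambda_j}(1-e^{-\mu_j})=(1-o(1))\mu_j\ge B^{-jb-2}.
\]

\subsection{The likelihood ratio of a block is close to one}

Let $Q^*=Q^{\otimes\ell^2}$ and $P^*=P^{\otimes\ell^2}$. Let $\theta=n^{-\eps}\le2B^{-20}$, $t_0=0$, and $t_j=B^{j(1-b)-3}$ for $j\ge1$. In this subsection and the next, expectations and norms are taken under $Q$ or $Q^*$.

\begin{lemma}\label{lem:block}
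If $\Gamma_2\le\theta$ and $L\ge1-\theta$, there is a function $h$ with $0\le h\le t_J$ and $\|h\|_a\le B^{-4}$ such that $P^*$ is within $2\theta\ell^2/k^2+2n^{-3}$ of $(1+h-\E h)Q^*$.
\end{lemma}
\begin{proof}
{\it One entry.} Let $\gamma=2\theta n^{2b}/k^2$. The bound on $\Gamma_2$ shows that $|P(A)-Q(A)|$ is at most $\gamma Q(A)^b$ if $Q(A)\ge n^{-2}$, and at most $2\theta/k^2$ if $Q(A)\le n^{-2}$. The events $\{L-1>t\}$ and $\{L-1<-t\}$ satisfy $tQ(A)\le|P(A)-Q(A)|$. So each has $Q$-probability at most $\max\{n^{-2},(\gamma/t)^a\}$.

Let $t^*=\gamma n^{2/a}=2\theta n^2/k^2$, and define $\psi=(L-1)\one[L-1\le t^*]$ and $\xi=\psi-\E\psi$. The discarded event has $Q$-probability at most $n^{-2}$. Hence $-2\theta/k^2\le\E\psi\le0$, and $P$ is within $2\theta/k^2$ of $(1+\xi)Q$. Also $\xi\ge-\theta$ and $|\psi|\le t^*$. Integrating the tail bound,
\[
\E|\psi|^a\le\gamma^a+\int_\gamma^{t^*}at^{a-1}\cdot2(\gamma/t)^a\,dt=\gamma^a(1+4\ln n).
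\]
By (\ref{ell}), $\ell^2\gamma^a\le B^{10}(2\theta)^a=O(B^{-10a})$. With $w=B^{-8}$ we conclude that, for large $n$,
\begin{equation}\label{xi}
\ell^2\,\E|\xi|^a\le w^a,\qquad \xi\ge-w.
\end{equation}

{\it The norm for a block.} Let $L_i=\prod_{i'\le i}(1+\xi_{i'})$ be the product over the first $i$ entries of the block, and let $L^*=L_{\ell^2}$. Then $P^*$ is within $2\theta\ell^2/k^2$ of $L^*Q^*$. Martingale differences $D_i$ satisfy $\E|\sum D_i|^a\le2\sum\E|D_i|^a$ for $1\le a\le2$ \cite{BE65}. Take $D_i=L_{i-1}\xi_i$. By induction on $i$, we get $\|L_{i-1}\|_a\le2$ and $\E|L_i-1|^a\le8i\,\E|\xi|^a\le8w^a$. Thus $\|L^*-1\|_a\le8w$.

{\it The lower tail.} Let $\zeta_i=\min\{\xi_i,w\}$. Then $|\zeta_i|\le w$ and $\ln L^*\ge\sum_i(\zeta_i-\zeta_i^2)$. By (\ref{xi}),
\[
\sum_i\E\zeta_i\ge-w^{1-a}\ell^2\E|\xi|^a\ge-w,\qquad \sum_i\E\zeta_i^2\le w^{2-a}\ell^2\E|\xi|^a\le w^2.
\]
So $\sum_i(\zeta_i-\zeta_i^2)$ has mean at least $-2w$, variance at most $4w^2$, and independent terms bounded by $2w$. Bernstein's inequality gives $Q^*(L^*<1-B^2w)\le e^{-\Omega(B^2)}\le n^{-3}$.

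{\it Truncation.} Let $\tilde h=L^*-1+B^2w$ and $h=\tilde h\,\one[0\le\tilde h\le t_J]$. Then $\|h\|_a\le\|\tilde h\|_a\le B^{-4}$ and $L^*=1+\tilde h-\E\tilde h$. Since $\tilde h\ge-1$, replacing $\tilde h$ by $h$ changes the law by at most
\[
\E|\tilde h-h|\le n^{-3}+B^{-4a}t_J^{1-a}\le n^{-3}+B^{-Jb}\le2n^{-3}.
\]
\end{proof}

\subsection{Each symbol generates one slice}

\begin{lemma}\label{lem:kernel}
For $h$ as in Lemma \ref{lem:block}, there are distributions $M_0,\dots,M_J$ on blocks with
\[
\sum_j\pi_jM_j=Q^*,\qquad \sum_j\pi'_jM_j=(1+h-\E h)Q^*.
\]
Each can be sampled in polynomial time to within $n^{-3}$.
\end{lemma}
\begin{proof}
For $1\le j\le J$, let $h_j=\min\{h,t_j\}-\min\{h,t_{j-1}\}$, so that $h=\sum_jh_j$. We have $\E h_1\le B^{-4}\le\nu_1$. For $j\ge2$,
\[
\E h_j\le\E\big(h\one[h>t_{j-1}]\big)\le B^{-4a}t_{j-1}^{1-a}=B^{-jb+b-a-3}\le\nu_j.
\]
So $f_j=(h_j-\E h_j)/\nu_j$ has mean zero and is at least $-1$. Define
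\[
M_j=(1+f_j)Q^*\quad(j\ge1),\qquad M_0=\Big(1-\frac1{\pi_0}\sum_{j\ge1}\pi_jf_j\Big)Q^*.
\]
By (\ref{pi}), $\pi_jf_j\le\pi_jt_j/\nu_j\le1/B$, while $\pi_0=1-o(1)$. Hence $M_0$ is a probability distribution too. The first identity holds by construction. By (\ref{pi}), the second mixture is $(1+\sum_j\nu_jf_j)Q^*=(1+h-\E h)Q^*$.

All these densities are bounded by a polynomial in $n$, so rejection sampling from $Q^*$ applies. They can be evaluated from $L$ and the constants $\E\psi$ and $\E h_j$. These constants are means of polynomially bounded functions, so sampling estimates them to any inverse-polynomial accuracy. Such errors change the densities by an inverse polynomial in $L^1(Q^*)$: the only discontinuity is the cutoff at $t_J$, and it can be replaced throughout by $h=\min\{\max\{\tilde h,0\},t_J\}$, which satisfies the same bounds in Lemma \ref{lem:block}.
\end{proof}

\subsection{The reduction}

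For each nonvoid trial, each of its $R$ arrays $Z$, and each $i\le\ell|U|$, build an instance as follows, using fresh randomness. Note that $\ell|U|\le n$.
\begin{enumerate}
\item Replace each entry $Z_{xy}$ by an $\ell\times\ell$ block drawn from $M_{Z_{xy}}$.
\item Keep the entries above the diagonal of the leading $i\times i$ submatrix.
\item Extend to an instance of size $n$ with samples from $Q$, and permute the indices at random.
\end{enumerate}
Suppose $G$ is null, and fix a trial and $i$. By Proposition \ref{prop:layers} and Lemma \ref{lem:kernel}, given $U$ the $R$ instances are independent, and each is within $o(1)$ of the null law.

Suppose $G$ is planted, and take the trial from Proposition \ref{prop:layers}. Call an index planted if it comes from a vertex of $U\cap S_0$. By (\ref{ell}) there are at least $k$ planted indices, so for some $i$ exactly $k$ of the first $i$ are planted. At most $\lceil k/\ell\rceil^2\le4k^2/\ell^2$ planted blocks are then used. The errors from Lemma \ref{lem:block} add up to $O(\theta+1/n)$. So the $R$ instances are conditionally independent, and each is within $o(1)$ of the planted law.

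Now suppose a polynomial-time test has advantage at least $c>0$. Estimate its null acceptance probability to within $c/10$ by simulation. Declare $G$ planted if, for some trial and some $i$, the fraction of the $R$ instances accepted differs from this estimate by more than $c/2$. For planted $G$ this happens whp. For null $G$ and an accurate estimate, it has probability at most $N^Tn\,e^{-\Omega(R)}=o(1)$, by Hoeffding's inequality. This contradicts Conjecture \ref{conj}.

Finally, suppose an algorithm outputs $S$ whp. Pair up the $R$ instances, run the algorithm on each, and undo the permutations. Accept a pair if its two outputs are the same $k$-set. In the planted case above, a pair is accepted whp. An exactly null instance is independent of its permutation, so in the null case a pair is accepted with probability $o(1)$. The same amplification again contradicts Conjecture \ref{conj}. This completes the proof of Theorem \ref{thm:main}.

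\section{Fixed distributions}\label{sec:fixed}

In this section we prove Theorem \ref{thm:fixed}.

For part 1, count the entries of each row that lie in an event $A$, and output the $k$ rows with the largest counts. If $r\ge1$, take $A=\{L>1\}$. Rows in $S$ have an expected excess of $\Omega(n^{\beta-\eta})$, while whp all counts are within $O(\sqrt{n\ln n})$ of their means. If $r<1$, take $A=\{L>t\}$ with $t=n^{1/(1+r)}$. Then $P(A)=n^{-\beta^*+o(1)}$ and $Q(A)\le P(A)/t=n^{-1+o(1)}$. By Chernoff bounds, whp every row outside $S$ has count at most $n^{o(1)}$, and every row in $S$ has count at least $n^{\beta-\eta-\beta^*-o(1)}$.

For part 2, let $a=1/(1-\beta)$. Then $0<a-1<r$, so $P\ll Q$ and $\E_QL^a=\E_PL^{a-1}<\infty$. H\"older's inequality gives $|P(A)-Q(A)|\le\|L-1\|_aQ(A)^\beta$. By (\ref{small}), the thinned pair has $\Gamma_2=O(\tau)$, and its likelihood ratio is at least $1-\tau$. Apply Theorem \ref{thm:main} with $\eps=\eta/2$.

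For part 3, we have $L(x)=\sigma^{-1}\exp((1-\sigma^{-2})x^2/2)$. So $r=1/(\sigma^2-1)$ and $r/(1+r)=1/\sigma^2$. One direction of the equivalence is part 2. For the other, suppose Conjecture \ref{conj} fails at $(\alpha,\kappa,b)$. Choose $\sigma$ and $\eta$ with
\[
\kappa<1/\sigma^2<\min\{b,1/2\},\qquad 0<\eta<\alpha(b-1/\sigma^2).
\]
Take a thinned Gaussian instance with $k=n^\kappa$, and threshold $|X_{ij}|$ so that the background density is $n^{-\alpha}$. The planted density is then at least $n^{-\eta-\alpha/\sigma^2-o(1)}\ge n^{-\alpha b}$. Resampling each pair from the background with a suitable probability lowers it to exactly $n^{-\alpha b}$. The assumed algorithm now detects the block, although $\kappa<1/\sigma^2$.

\section{Low-degree algorithms and lower bounds}

We now drop the thinning and allow any pattern of special entries. Let $H$ be a graph on $n$ vertices. Under the planted law, $H$ is placed by a uniformly random permutation, and the entries on its edges are drawn from $P$. A hidden submatrix corresponds to a clique, and a hub to a star.

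\begin{theorem}\label{thm:ld}
Let $1<a\le2$ and $b=1-1/a$. Suppose $L$ is finite on an event $A_0$ with $P(A_0)=1-o(n^{-2})$, and $\E_Q(L^a\one_{A_0})\le M$, where $M\ge1$. If $H$ has maximum degree at most $k$ and at most $k^2/2$ edges, and
\[
k=o\Big(n^b\,(e^2M)^{-\sqrt D}\Big),
\]
then degree $D$ fails.
\end{theorem}
\begin{proof}
Let $Z=(e^2M)^{\sqrt D}$ and $\omega=n^b/(kZ)\to\infty$. Below, $F$ denotes a set of between 1 and $D$ pairs, touching $v\ge2$ vertices, and $L_F$ is the product of $L$ over its entries.

We need two counting bounds. First, $F$ has at most $k^v$ embeddings in $H$. In each component there are at most $k^2$ choices for a first edge and at most $k$ for each further vertex. Second, there are at most $e^{2v\sqrt D}$ graphs on $v$ labeled vertices with at most $D$ edges. Indeed, their number is at most $x^{-D}(1+x)^{v^2/2}$ for every $x\in(0,1]$, and we take $x=\min\{1,D/v^2\}$. Since $|F|\le\min\{D,v^2\}\le v\sqrt D$, the sum of $M^{|F|}$ over these graphs is at most $Z^v$.

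Let ${\cal E}$ be the event that all planted entries lie in $A_0$ and that $L_F\le n^{v/a}$ for every planted $F$. By Markov's inequality for $L_F^{a-1}$,
\[
{\sf Pr}_1({\cal E}^c)\le o(1)+\sum_{v\ge2}k^vZ^vn^{-bv}=o(1).
\]

Let $f$ have coordinate degree $D$, with $\E_0f=0$ and both variances at most 1. Its Efron--Stein decomposition under the null is $f=\sum_Ff_F$. Here $f_F$ depends only on the entries in $F$, has mean zero in each of them, and $\sum_F\|f_F\|_2^2\le1$.

Condition on the placement of $H$. If some pair of $F$ is not planted, its entry has law $Q$ and is independent of ${\cal E}$ and of the other entries. Then $f_F\one_{\cal E}$ has mean zero. If all of $F$ is planted, the Cauchy--Schwarz inequality bounds the absolute value of this mean by $\|f_F\|_2$ times the square root of
\[
\E_0\big(L_F^2\,\one[L_F\le n^{v/a},\mbox{ all entries of $F$ in }A_0]\big)\le M^{|F|}n^{v(2-a)/a}=M^{|F|}n^{v(1-2b)}.
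\]
The second case has probability at most $k^v/(n)_v$, where $(n)_v=n(n-1)\cdots(n-v+1)$. Using Cauchy--Schwarz over $F$ and the inequality $v!\,(n)_v\ge n^v$,
\[
\big(\E_1f\one_{\cal E}\big)^2\le\sum_{v\ge2}\binom nv\frac{k^{2v}}{(n)_v^2}Z^vn^{v(1-2b)}\le\sum_{v\ge2}\omega^{-2v}=o(1).
\]
Finally, $|\E_1(f\one_{\cal E})-{\sf Pr}_1({\cal E})\E_1f|\le\sqrt{\Var_1f\cdot{\sf Pr}_1({\cal E}^c)}=o(1)$. Hence $\E_1f=o(1)$.
\end{proof}

We end with two consequences. The first is part 2 of Theorem \ref{thm:gauss}. Take $a=\sigma^2/(\sigma^2-1)$, so that $b=1/\sigma^2$ and $L^a\,dQ$ is a constant multiple of Lebesgue measure. With $A_0=\{|x|\le3\sigma\sqrt{\ln n}\}$ we can take $M=O(\sqrt{\ln n})$. For $D=c(\ln g/\ln\ln n)^2$ and small $c$, we get $(e^2M)^{\sqrt D}\le\sqrt g$, and Theorem \ref{thm:ld} applies.

The second says that, up to factors $n^{o(1)}$, low-degree tests see only the largest hub and the total number of special entries. For Bernoulli entries of constant density this is due to Yu, Zadik and Zhang \cite{YZZ24} and to Elimelech and Huleihel \cite{EH25}.

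\begin{corollary}\label{cor:pattern}
Let $P,Q,\beta^*$ be as in Theorem \ref{thm:fixed}. Let $H$ have maximum degree $\Delta$, and suppose $\max\{\Delta,\sqrt{2e(H)}\}=n^{\beta+o(1)}$. If $\beta>\beta^*$, detection is easy. If $\beta<\beta^*$, degree $c\ln^2n$ fails for some $c>0$.
\end{corollary}
\begin{proof}
If $\beta<\beta^*$, choose $b\in(\beta,\beta^*)$. Then $\E_QL^{1/(1-b)}<\infty$, and Theorem \ref{thm:ld} applies with constant $M$. Now let $\beta>\beta^*$. If the maximum is attained by $\Delta$, use the largest row count from Section \ref{sec:fixed}. Otherwise count over the whole matrix, using $A=\{L>1\}$ for $r\ge1$ and $A=\{L>n^{2/(1+r)}\}$ for $r<1$. The same estimates hold with $n^2$ in place of $n$.
\end{proof}

\end{document}
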